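\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\fmp}{f_{\mathrm{MPNN}}}
\newcommand{\frw}{f_{\mathrm{RWNN}}^{\mathrm{FC}}}
\newcommand{\fseq}{f_{\mathrm{seq}}}
\newcommand{\fagg}{f_{\mathrm{agg}}}

\title{Walk Layers as Message Passing:\\ A Short Proof of the RWNN--MPNN Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walk neural networks (RWNNs) represent a graph by applying a sequence model to its walks. Ito, Koutra, and Wiens proved that an injective RWNN without positional encodings, given every walk up to the cover time, distinguishes exactly the same graphs as an injective message-passing neural network (MPNN). Their argument passes through two color refinements, unfolding trees, and an analysis of stable colorings. We give a direct proof consisting of one multiset identity and a one-line induction that is used twice. It relies on no outside result. It applies to every maximum walk length $\ell\ge1$, and it places $t$ layers of the RWNN between $t$ and $\ell t$ layers of the MPNN. We also give short proofs of the same authors' coverage and universality guarantees for random search neural networks.
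\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) update each node from the states of its neighbors~\cite{gilmer}, and their expressive power is well understood~\cite{xu,morris}. \emph{Random walk neural networks} (RWNNs) read whole walks with a sequence model~\cite{crawl,wang,kim}, so a single layer combines information from distant nodes. Ito, Koutra, and Wiens~\cite{ito} connected the two families. Their main result~\cite[Theorem 3.1]{ito} says that an RWNN with full coverage and no positional encodings has exactly the distinguishing power of an MPNN. To prove it, they match each network with a color refinement and compare the limits of the two refinements using unfolding trees.

A small example suggests a shorter route. Take a path whose three nodes have states $p,q,r$, and write the states along a walk as a word. The walks of length at most one that end at the middle node spell $q$, $pq$, and $rq$. The middle node sends these words to the last node, which appends its own state to each and adds the one-letter word $r$. The last node now holds $r$, $qr$, $pqr$, and $rqr$. These are the words of all walks of length at most two that end there.

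In the same way, an RWNN layer with walks of length at most $\ell$ can be carried out in $\ell$ rounds of message passing. An injective RWNN layer also retains everything one round could provide, since its walks of length one list the neighbors. We show that these two facts suffice. Our results are as follows.

\begin{itemize}
\item \textbf{A Direct Proof of the Equivalence.} We prove the theorem of~\cite{ito} from the definitions of the two networks. The complete proof is Appendix~\ref{app:main}.
\item \textbf{A Comparison at Every Depth.} The proof compares individual nodes at each finite depth, for every $\ell\ge1$ and arbitrary node features. It also covers layers that aggregate over all visits to a node.
\item \textbf{Short Proofs for Random Searches.} Separately, we shorten the coverage argument of~\cite{ito}, keeping its bound, and deduce universality from one adjacency bit per search step.
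\end{itemize}

\section{Background and Preliminaries}\label{sec:background}

We fix notation and recall the two models in the form analyzed in~\cite[Appendix A.1]{ito}.

\subsection{Notation and Walks on Graphs}

Graphs are finite, simple, and undirected. Node $u$ has feature $x(u)$ and neighbor set $\N(u)$. We write $\ms{\cdot}$ for a multiset and $\uplus$ for the union that adds multiplicities. A walk of length $k$ is a sequence $W=(w_0,\dots,w_k)$ in which consecutive nodes are adjacent. The set $\W_{\le\ell}(u)$ consists of the walks of lengths $1,\dots,\ell$ that end at $u$.

When comparing graphs $G$ and $H$, we define all node functions on their disjoint union. For a node function $c$, let $c(W)$ be the word $c(w_0)\cdots c(w_k)$, and let
\[
c^+(u):=\bigl(c(u),\ \ms{c(v):v\in\N(u)}\bigr)
\]
be what $u$ sees in one round of message passing. We write $a\preceq b$ if $b$ determines $a$, that is, if $a=\varphi\circ b$ for some map $\varphi$. This relation is transitive. Applying $\varphi$ to each entry shows that
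\begin{equation}\label{eq:mono}
a\preceq b\quad\Longrightarrow\quad a^+\preceq b^+.
\end{equation}

\subsection{Message-passing and Random Walk Neural Networks}

Both networks start from the features, $h_0=r_0=x$. An MPNN with aggregators $g^t$ computes
\begin{equation}\label{eq:mpnn}
h_{t+1}(u)=g^t\bigl(h_t^+(u)\bigr).
\end{equation}
A full-coverage RWNN without positional encodings computes
\begin{equation}\label{eq:rwnn}
r_{t+1}(u)=\fagg^t\Bigl(r_t(u),\ \ms{\fseq^t(r_t(W)):W\in\W_{\le\ell}(u)}\Bigr).
\end{equation}
We call a network \emph{injective} if all its maps $g^t$, or all its maps $\fseq^t$ and $\fagg^t$, are injective.

As in~\cite{ito}, depth is unlimited and the graph readout is injective on multisets. Thus $\fmp(G)=\fmp(H)$ means that
\[
\ms{h_t(u):u\in V(G)}=\ms{h_t(u):u\in V(H)}\qquad\text{for every }t,
\]
and $\frw(G)=\frw(H)$ means the same for $r_t$. Reading out at one sufficiently large depth is equivalent (Appendix~\ref{app:variants}).

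\subsection{Walk Length and Cover Time}

The statement in~\cite{ito} takes the cutoff $\ell$ to be the edge cover time $C_E(G)$. We allow any integer $\ell\ge1$. This includes $\lfloor C_E(G)\rfloor$ whenever $G$ is connected and has an edge, and the one-node case is immediate. As in the proof in~\cite{ito}, both graphs are processed with the same cutoff. This convention is needed, because an injective RWNN can read the cutoff from its longest words.

\section{Expressive Power of Random Walk Neural Networks}

We now state the equivalence. Its graph-level conclusion is Theorem~3.1 of~\cite{ito}.

\begin{theorem}[RWNN--MPNN Equivalence Under Full Coverage]\label{thm:main}
Fix $\ell\ge1$, an injective MPNN~\eqref{eq:mpnn}, and an injective RWNN~\eqref{eq:rwnn}. On any two graphs $G$ and $H$,
\begin{equation}\label{eq:sandwich}
h_t\ \preceq\ r_t\ \preceq\ h_{\ell t}\qquad\text{for every }t\ge0.
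\end{equation}
Consequently,
\[
\fmp(G)=\fmp(H)\quad\Longleftrightarrow\quad\frw(G)=\frw(H).
\]
\end{theorem}

Equation~\eqref{eq:sandwich} also measures what long walks contribute. They can reduce the depth needed to separate two nodes, but by a factor of at most $\ell$.

\emph{Insights of the proof.} A process that keeps everything its neighbors tell it knows, after $s$ steps, whatever any message-passing process knows after $s$ rounds. We use this fact twice, with the roles of the networks exchanged. Each network keeps everything, by injectivity. Each is also a message-passing process: the MPNN takes one round per layer, and the RWNN takes $\ell$. Only this last claim needs a calculation, namely the identity~\eqref{eq:key} in Appendix~\ref{app:main}.

\section{Random Search Neural Networks (RSNNs)}\label{sec:rsnn}

For completeness, we also treat the coverage and universality results of~\cite{ito}, which are independent of Theorem~\ref{thm:main}. An RSNN reads $m$ independent depth-first searches in place of walks. As in~\cite[Lemma A.12]{ito}, a search starts at a uniform root, and every node explores its neighbors in an independent uniform order.

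\begin{lemma}[Edge Coverage by Consecutive Steps]\label{lem:cover}
Let $G=(V,E)$ be connected, with $|E|\le C|V|$ and all degrees at most $d$, where $d\ge2$. Let $0<\delta<1$ and
\begin{equation}\label{eq:m}
m\ \ge\ \frac{\ln(C|V|/\delta)}{\ln\bigl(d/(d-1)\bigr)}.
\end{equation}
With probability at least $1-\delta$, every edge is a tree edge joining two consecutively discovered nodes in at least one of the $m$ searches.
\end{lemma}

This is~\cite[Lemma 4.1]{ito} with the added conclusion that the endpoints are consecutive, which makes the graph easy to reconstruct. Following~\cite[Definition A.14]{ito}, tag each node with its position in the first search. The \emph{record} of a search lists, in discovery order, each node's tag, its feature, and a bit saying whether it is adjacent to the preceding node. We call the encoders \emph{universal} if together they can uniformly approximate any continuous function on a compact set of multisets of records.

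\begin{theorem}[Universal Approximation by RSNNs]\label{thm:uni}
Let $\mathcal G$ consist of the graphs in Lemma~\ref{lem:cover} with at most $n_{\max}$ nodes and features in a compact set $K$. Let $f:\mathcal G\to\mathbb R^k$ be isomorphism-invariant and continuous in the features, and let $m=m(|V|)\ge1$ satisfy~\eqref{eq:m}. For each $\epsilon>0$, universal encoders can be configured so that every $G\in\mathcal G$ satisfies
\[
\Pr\bigl[\|f_{\mathrm{RSNN}}(G)-f(G)\|<\epsilon\bigr]\ \ge\ 1-\delta.
\]
\end{theorem}

The statement of~\cite[Theorem 4.2]{ito} does not mention a size bound or say that the probability is taken separately for each graph. Its proof uses both conventions, and that is the version we prove.

\section{Discussion and Conclusion}

We have derived the RWNN--MPNN equivalence from the layer equations alone. The proof in~\cite{ito} uses three auxiliary objects: Weisfeiler--Lehman (WL) refinement, a walk-based refinement, and unfolding trees. It imports three results about them (Lemmas A.2, A.7, and A.8) and proves three more: a three-part monotonicity lemma (Lemma A.4), the correspondence between RWNNs and walk refinement (Lemma A.5), and the equality of the stable colorings (Theorem A.9). The last of these requires showing that an isomorphism of unfolding trees preserves stable colors at every node. Allowing the MPNN $\ell$ layers for each RWNN layer replaces all six results with one induction and one identity.

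Our ingredients have clear precedents. The induction is the one Xu et al.~\cite{xu} and Morris et al.~\cite{morris} use to compare MPNNs with WL. The identity is a labeled form of the classical recursion for counting walks, and it appears in vector form in walk-aggregating networks~\cite{liu,demirel}. Chen, Chen, and Bruna~\cite[Proposition 6]{chen} and Kriege~\cite[Section 3.1]{kriege} show that $\ell$ rounds determine the labeled walks of length $\ell$ at a node. This is essentially our upper bound for a single layer. Kriege derives it from unfolding trees, and also notes that walks of length one recover a WL round. The strategy of mutual simulation appears in Lichter, Ponomarenko, and Schweitzer~\cite[Lemmas 3 and 4]{lichter}, for colorings of node pairs and two-dimensional WL. Geerts~\cite{geerts} transfers their comparison to networks on pairs. Our contribution is to treat the RWNN itself as a message-passing process, so that the same induction gives both directions and no intermediate refinement is needed. In Section~\ref{sec:rsnn}, the coverage proof is a trimmed form of~\cite[Lemmas A.12 and A.13]{ito}, and universality follows the reconstruction approach used for walks in~\cite{wang,kim}.

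Like the original theorem, our result concerns distinguishing power. The simulated messages can be exponentially large in $\ell$, so the proof does not compare network widths or ease of training. It also needs the complete multiset of walks, and we make no claim about sampled walks. Finally, positional encodings that reveal repeated nodes take RWNNs beyond message passing~\cite{crawl,wang}. The proof shows where this extra power enters: a node can append its state to an incoming word, but it cannot in general tell whether the walk has already visited it.

\begin{thebibliography}{99}

\bibitem{chen} L.~Chen, Z.~Chen, and J.~Bruna. On graph neural networks versus graph-augmented MLPs. In \emph{ICLR}, 2021. arXiv:2010.15116.

\bibitem{demirel} M.~F. Demirel, S.~Liu, S.~Garg, Z.~Shi, and Y.~Liang. Attentive walk-aggregating graph neural networks. arXiv:2110.02667, 2021.

\bibitem{geerts} F.~Geerts. Walk message passing neural networks and second-order graph neural networks. arXiv:2006.09499, 2020.

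\bibitem{gilmer} J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.

\bibitem{ito} M.~Ito, D.~Koutra, and J.~Wiens. Random search neural networks for efficient and expressive graph learning. In \emph{NeurIPS}, 2025. arXiv:2510.22520.

\bibitem{kim} J.~Kim, O.~Zaghen, A.~Suleymanzade, Y.~Ryou, and S.~Hong. Revisiting random walks for learning on graphs. In \emph{ICLR}, 2025.

\bibitem{kriege} N.~M. Kriege. Weisfeiler and Leman go walking: Random walk kernels revisited. In \emph{NeurIPS}, 2022. arXiv:2205.10914.

\bibitem{lichter} M.~Lichter, I.~Ponomarenko, and P.~Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. In \emph{LICS}, 2019. arXiv:1905.03008.

\bibitem{liu} S.~Liu, M.~F. Demirel, and Y.~Liang. N-gram graph: Simple unsupervised representation for graphs, with applications to molecules. In \emph{NeurIPS}, 2019.

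\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{crawl} J.~T\"onshoff, M.~Ritzert, H.~Wolf, and M.~Grohe. Walking out of the Weisfeiler Leman hierarchy: Graph learning beyond message passing. \emph{TMLR}, 2023. arXiv:2102.08786.

\bibitem{wang} Y.~Wang and K.~Cho. Non-convolutional graph neural networks. In \emph{NeurIPS}, 2024. arXiv:2408.00165.

\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}

\appendix

\section{Mathematical Proofs}

\subsection{RWNN--MPNN Equivalence Under Full Coverage (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
Suppose two sequences of node functions satisfy
\begin{equation}\tag{$*$}\label{eq:star}
a_0=b_0,\qquad a_{s+1}\preceq a_s^+,\qquad b_s^+\preceq b_{s+1}\qquad\text{for all }s\ge0.
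\end{equation}
Then $a_s\preceq b_s$ for all $s$, since induction and~\eqref{eq:mono} give $a_{s+1}\preceq a_s^+\preceq b_s^+\preceq b_{s+1}$.

\medskip\noindent
\emph{Lower bound.} By injectivity, $r_{t+1}(u)$ determines $r_t(u)$ and the multiset of words $r_t(W)$ with $W\in\W_{\le\ell}(u)$. The two-letter words are $r_t(v)\,r_t(u)$, one for each $v\in\N(u)$. Hence $r_t^+\preceq r_{t+1}$. So~\eqref{eq:star} holds with $a=h$ and $b=r$, and $h_t\preceq r_t$.

\medskip\noindent
\emph{Upper bound.} Fix $t$. Let $M_k(u)$ be the multiset of words $r_t(W)$ over all walks $W$ of lengths $0,\dots,k$ that end at $u$. A walk of positive length ending at $u$ is, in exactly one way, a walk ending at a neighbor of $u$ followed by $u$. Therefore
\begin{equation}\label{eq:key}
M_{k+1}(u)=\ms{r_t(u)}\ \uplus\biguplus_{v\in\N(u)}\ms{\sigma\,r_t(u):\sigma\in M_k(v)}.
\end{equation}
Since $r_t(u)$ is the only one-letter word in $M_k(u)$, this gives $M_{k+1}\preceq M_k^+$. Also $M_0\preceq r_t$, and $r_{t+1}\preceq M_\ell$ by~\eqref{eq:rwnn}. Thus each of the $\ell$ steps $c\to c'$ in
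\[
r_t\to M_1\to\cdots\to M_{\ell-1}\to r_{t+1}
\]
satisfies $c'\preceq c^+$. Joining these chains for $t=0,1,\dots$ gives a sequence $a$ with $a_{\ell t}=r_t$. Injectivity of the MPNN gives $h_s^+\preceq h_{s+1}$. So~\eqref{eq:star} holds with this $a$ and $b=h$, and $r_t\preceq h_{\ell t}$.

\medskip\noindent
\emph{From nodes to graphs.} If $G$ and $H$ have the same multiset of values of a node function, the same holds for every function it determines. Agreement on $r_t$ therefore implies agreement on $h_t$, and agreement on $h_{\ell t}$ implies agreement on $r_t$. Taking all $t$ proves the equivalence.
\end{proof}

\subsection{Variants of the Model}\label{app:variants}

The theorem is unaffected by two changes of convention. Neither is needed above.

\paragraph{Aggregating over all visits.} The architecture in~\cite[Section 2.3]{ito} sends $u$ an output from every position at which a walk visits it. Accordingly, let the multiset in~\eqref{eq:rwnn} contain $\fseq^t(r_t(W),i)$ for each walk $W$ of length $1,\dots,\ell$ and each $i$ with $w_i=u$, where $\fseq^t$ is injective on pairs of a word and a position. The lower bound now uses the two-letter words with $i=1$. For the upper bound, cut $W$ at position $i$ and reverse the second piece. This is a bijection from visits to $u$ onto ordered pairs of walks ending at $u$ whose total length lies between $1$ and $\ell$. The words of the two pieces determine $(r_t(W),i)$. Hence $r_{t+1}\preceq M_\ell$ still holds, and the rest of the proof is unchanged.

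\paragraph{Reading out at a fixed depth.} Let $n=|V(G)|+|V(H)|$. The partitions induced by $h_0\preceq h_1\preceq\cdots$ have at most $n$ classes, so $h_{s+1}\preceq h_s$ for some $s<n$. This persists, because $h_{s+2}\preceq h_{s+1}^+\preceq h_s^+\preceq h_{s+1}$. By~\eqref{eq:sandwich}, all $h_t$ and $r_t$ with $t\ge n$ induce one and the same partition, which refines all earlier ones. The equivalence therefore holds for any two fixed depths of at least $n$, and for the stable colorings used in~\cite{ito}.

\subsection{RSNN Coverage and Universality (Lemma~\ref{lem:cover}, Theorem~\ref{thm:uni})}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Draw each node's neighbor order at the moment the node is discovered. Fix an edge, and run the search until it first discovers one of the two endpoints. Conditional on the history, that endpoint puts the other one first in its order with probability at least $1/d$. In that case the search crosses the edge immediately. By independence of the searches and a union bound over edges, the conclusion fails with probability at most $C|V|(1-1/d)^m\le\delta$.
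\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
From a multiset $R$ of records, build a graph $\widehat G(R)$ on the tags. Give each tag its recorded feature, and join consecutive tags whenever the adjacency bit is $1$. On the event of Lemma~\ref{lem:cover}, the tagging is an isomorphism from $G$ to $\widehat G(R)$, so $f(\widehat G(R))=f(G)$.

As $G$ ranges over $\mathcal G$, the multisets $R$ arising on this event have finitely many patterns of tags and bits. Those with a given pattern on $n$ nodes are parametrized by their features in $K^n$. They thus form a finite disjoint union of compact sets, on each of which $R\mapsto f(\widehat G(R))$ is continuous. Choose encoders that approximate this function with error less than $\epsilon$. For each $G$, the resulting RSNN has error less than $\epsilon$ on an event of probability at least $1-\delta$.
\end{proof}

\end{document}
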